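# Multi-Instance Multi-Label Learning with a Continuum of Sub-Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common design in multi-instance multi-label learning (MIML) scores an instance by its best linear sub-concept and a bag by its best instance, so that every predicted label comes with a key instance. We ask when such a model can be trained with a guarantee if the instances in a bag are arbitrarily dependent. We propose MIMLspec, in which the sub-concepts form a continuum and the score is the largest eigenvalue of a matrix that depends linearly on the instance. When the bag size and the number of true sub-concepts are fixed, it learns every distribution of margin $\gamma$ in time $2^{O(\log^2(1/\gamma))}$ times a polynomial. Earlier approaches that return an instance classifier need time exponential in a power of $1/\gamma$. We also prove that no finite list of sub-concepts can replace the continuum. Unless NP has randomized quasi-polynomial algorithms, every quasi-polynomial learner that outputs such a list can be forced to a nearly maximal ranking error, even when one sub-concept per label fits the data perfectly with a margin.

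**Keywords:** MIML, key instance, sub-concepts, margin, semidefinite model, hardness of learning

## 1 Introduction

In MIML, an object is a bag of instances and carries a set of labels [2]. An image, for example, is a bag of regions, and its tags do not say which region caused which tag. Users want both the labels of a new bag and the instances responsible for them.

The MIMLfast approach of Huang, Gao and Zhou [1] serves both purposes with the model
$$f_l(x)=\max_{k}\, w_{l,k}^\top W_0x,\qquad f_l(X)=\max_{x\in X}f_l(x).$$
Here $W_0$ maps to a space shared by the labels, $k$ indexes the sub-concepts of label $l$, and the maximizing instance is the key instance. Training updates the instance and sub-concept that currently score highest. These choices may be wrong. The convergence bound in [1] evaluates its competitor on the same choices, so it does not say whether a good model is found when one exists.

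Existing theory leaves this question open too. Bag labels can be predicted in quasi-polynomial time by a polynomial threshold function of the whole bag [6], but that predictor does not classify instances. The distribution-free methods we know that yield an instance classifier take time exponential in a power of the inverse margin [7, 8, 22]. Known hardness results for a target of fixed size exclude only a constant number of linear pieces [9, 10].

In this paper we show that the answer depends on how the sub-concepts are represented.

* **A continuum of sub-concepts can be learned.** We give a max-pooled model with convex instance scores that trains within the quasi-polynomial bound previously known for bag prediction alone (Theorem 2). When a label is missed, the learner does not guess the key instance. It updates all instances, with matrix-valued weights that make progress toward every possible target at once.
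* **A list of sub-concepts cannot.** This holds for ranking (Theorem 3), for classification (Theorem 4) and for fitting a sample (Theorem 5). It allows any training algorithm and any quasi-polynomial list length, and it applies to data that the first model learns.

Section 2 presents the approach, and Section 3 compares it with finite models. Section 4 discusses related work, and Section 5 concludes.

## 2 The MIMLspec Approach

Instances lie in the unit ball of $\mathbb R^d$. An example $(X,Y)$ has a bag $X$ of at most $r$ instances and a label set $Y\subseteq[L]$. A *target* is a family of vectors $w^*_{l,k}$ in the unit ball, with $l\in[L]$ and $k\in[K]$. For $0<\gamma\le1/2$, it *fits* $(X,Y)$ on label $l$ with margin $\gamma$ if
$$\max_{x\in X,\;k\in[K]}\langle w^*_{l,k},x\rangle\quad\text{is }\ge\gamma\text{ when }l\in Y,\text{ and }\le-\gamma\text{ when }l\notin Y.$$
A distribution is *$(r,K,\gamma)$-separable* if one target fits all its examples on all labels. Nothing else is assumed about the distribution. We write $\log$ for the base-two logarithm.

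We keep the shared map $W_0:\mathbb R^d\to\mathbb R^m$ and max-pooling. Each label has a threshold $\theta_l$ and a linear map $A_l$ from $\mathbb R^m$ to the symmetric $p\times p$ matrices. The *spectral model* is
$$f_l(x)=\lambda_{\max}\big(A_l(W_0x)\big)-\theta_l=\max_{\|v\|=1}v^\top A_l(W_0x)\,v-\theta_l,\qquad f_l(X)=\max_{x\in X}f_l(x).$$
Each unit vector $v$ gives one linear sub-concept. Diagonal matrices recover the scores of MIMLfast, up to the threshold. Label $l$ is predicted when $f_l(X)>0$.

We first build polynomial weights under which one positive score outweighs all negative ones. Put $s=rK$, $J=\lceil\log(1/\gamma)\rceil$, $h=\lceil\log_9(4s)\rceil$ and $D=h(J+1)$. Adapting the rational approximations of [11, 12], define
$$\pi(t)=\prod_{j=0}^{J}\Big(\frac{t+2^{-j}}2\Big)^{h},\qquad a(t)=\frac{\pi(t)^2-\pi(-t)^2}{t},\qquad c(t)=\pi(-t)^2+\frac{\pi(t)^2}{4s}.$$
The polynomial $\pi(t)=\sum_{j\le D}\pi_jt^j$ has nonnegative coefficients of sum at most one. Hence $a(t)=\sum_{j<D}a_jt^{2j}$ with $a_j\ge0$, $a_0>0$ and $\sum_ja_j\le1$. Let
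$$\kappa=\frac{\pi(0)^2}{4s}=\frac{2^{-h(J+1)(J+2)}}{4s},\qquad \mu=\frac1s\Big(\frac{\kappa}{2(D+1)}\Big)^{s}.$$
Then $\log(1/\mu)=O(s\log(2s)\log^2(1/\gamma))$.

**Lemma 1.** *If $t_1,\dots,t_s\in[-1,1]$ and $\max_jt_j\ge\gamma$, then*
$$\sum_{j=1}^s t_j\,a(t_j)\prod_{i\ne j}c(t_i)\ \ge\ \kappa^s.$$

**Proof.** For every $t$ we have $c(t)\ge\pi(|t|)^2/(4s)\ge\kappa$ and $t\,a(t)\ge-\pi(-t)^2\ge-c(t)$.

For $t\in[\gamma,1]$, choose $j\in\{0,\dots,J\}$ with $2^{-j}\le t\le2^{1-j}$. The ratio $|2^{-j}-t|/(2^{-j}+t)$ is at most $1/3$, and the corresponding ratios for the other factors of $\pi$ are at most one. Thus $\pi(-t)^2\le9^{-h}\pi(t)^2\le\pi(t)^2/(4s)$. It follows that $t\,a(t)\ge\frac34\pi(t)^2$ and $c(t)\le\pi(t)^2/(2s)$.

Therefore $\sum_jt_ja(t_j)/c(t_j)\ge\frac32s-(s-1)\ge1$. Multiply by $\prod_ic(t_i)\ge\kappa^s$. ∎

We will take the $t_j$ to be the target's scores, which the learner does not know. Because $a$ and $c$ are sums of squares, the weights can be stored as positive semidefinite matrices that depend only on the bag. We repeat instances so that every bag has exactly $r$.

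**Lemma 2.** *For some $p\le K(m+1)^{sD}$ the following holds. From any bag $x_1,\dots,x_r$ in the unit ball of $\mathbb R^m$ one can compute $p\times p$ matrices $S_1,\dots,S_r\succeq0$ with $\sum_i\operatorname{tr}S_i=1$. For any $w=(w_1,\dots,w_K)$ with each $w_k$ in that ball, there is a linear map $A^w$ of Frobenius norm at most $\sqrt K$ such that:*

1. *$A^w(x)\preceq0$ whenever $\max_k\langle w_k,x\rangle\le0$;*
2. *$\sum_i\operatorname{tr}(A^w(x_i)S_i)\ge\mu$ for every bag with $\max_{i,k}\langle w_k,x_i\rangle\ge\gamma$.*

**Proof.** Let $F=\bigoplus_{j=0}^D(\mathbb R^m)^{\otimes j}$. In $F$, define $\phi(u)=(u^{\otimes j})_j$ and $\pi[x]=(\pi_jx^{\otimes j})_j$. Let $M_a(x)$ be block diagonal with $j$-th block $a_j(xx^\top)^{\otimes j}$, where $a_D=0$. Let
$$M_c(x)=\pi[-x]\pi[-x]^\top+\frac1{4s}\pi[x]\pi[x]^\top .$$
Both matrices are positive semidefinite with trace in $(0,2]$, and
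$$\phi(u)^\top M_a(x)\phi(u)=a(\langle u,x\rangle),\qquad \phi(u)^\top M_c(x)\phi(u)=c(\langle u,x\rangle).$$

We work in $\mathbb R^K\otimes F^{\otimes s}$, indexing the copies of $F$ by the pairs $(i,k)\in[r]\times[K]$. Let $T_{i,k}$ be the tensor product with $M_a(x_i)$ in position $(i,k)$ and $M_c(x_{i'})$ in every other position $(i',k')$. Set
$$S_i=\frac1Z\sum_ke_ke_k^\top\otimes T_{i,k},\qquad Z=\sum_{i,k}\operatorname{tr}T_{i,k}\le s2^s.$$

The vector $\psi=(D+1)^{-s/2}\bigotimes_{(i,k)}\phi(w_k)$ has norm at most one. Define
$$A^w(x)=\operatorname{diag}(\langle w_1,x\rangle,\dots,\langle w_K,x\rangle)\otimes\psi\psi^\top .$$
Its squared norm is $\sum_k\|w_k\|^2\|\psi\|^4\le K$, and the first claim is immediate. With $t_{i,k}=\langle w_k,x_i\rangle$,
$$\sum_i\operatorname{tr}(A^w(x_i)S_i)=\frac1{Z(D+1)^s}\sum_{i,k}t_{i,k}\,a(t_{i,k})\prod_{(i',k')\ne(i,k)}c(t_{i',k'}).$$
Lemma 1 gives the second claim. ∎

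Write $x\otimes S$ for the linear map $x'\mapsto\langle x,x'\rangle S$, so that $\langle A,x\otimes S\rangle=\operatorname{tr}(A(x)S)$.

> **Algorithm 1: MIMLspec**
>
> *Input:* examples, the map $W_0$, and $r,K,\gamma$.
>
> *Train:* Start with $A_l=0$ and $\theta_l=0$ for all $l$. For each example $(X,Y)$, let $x_1,\dots,x_r$ be its instances after applying $W_0$. For each label $l$, do at most one of the following.
>
> 1. If $l\in Y$ and $f_l(X)\le0$, add $\big(\sum_ix_i\otimes S_i,\,-1\big)$ to $(A_l,\theta_l)$.
> 2. If $l\notin Y$ and $f_l(X)>0$, find $i$ and a unit vector $v$ with $v^\top A_l(x_i)v\ge\theta_l-1$. Add $\big(-x_i\otimes vv^\top,\,1\big)$ to $(A_l,\theta_l)$.
>
> *Test:* Return $\{l:f_l(X)>0\}$, with a highest-scoring instance for each returned label.

In step 2, the key instance and a top eigenvector always qualify.

**Theorem 1.** *Consider any sequence of examples whose mapped instances lie in the unit ball of $\mathbb R^m$. Suppose a target in $\mathbb R^m$ fits all but $E$ of them on label $l$ with margin $\gamma$. Then Algorithm 1 makes at most*
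$$32K/\mu^2+12\sqrt K\,E/\mu$$
*mistakes on label $l$.*

**Proof.** We use the perceptron argument [14]. Let $\Theta=(A_l,\theta_l)$, and let $U$ be the vector added at a mistake. Since $\|S_i\|_F\le\operatorname{tr}S_i$, we have $\|U\|^2\le2$.

In step 1, every $A_l(x_i)\preceq\theta_lI$, so $\langle\Theta,U\rangle\le0$. In step 2, $\langle\Theta,U\rangle\le1$. After $M$ mistakes, therefore, $\|\Theta\|^2\le4M$.

Let $w$ be the target's vectors for label $l$, and put $\Theta^*=(A^w,\mu/2)$. Then $\|\Theta^*\|^2\le2K$. On a fitted example, Lemma 2 gives $\langle\Theta^*,U\rangle\ge\mu/2$ for either step. On any other example, $\langle\Theta^*,U\rangle\ge-2\sqrt K\ge\mu/2-3\sqrt K$. Hence
$$M\mu/2-3\sqrt KE\ \le\ \langle\Theta^*,\Theta\rangle\ \le\ \sqrt{8KM}\ \le\ M\mu/4+8K/\mu.$$
Rearranging gives the bound. ∎

The bound does not depend on $m$, so a random shared space suffices. The *error* of a learner is the probability that its predicted label set differs from $Y$, over the training data, its own randomness and a fresh example.

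**Theorem 2.** *Let $0<\varepsilon<1$. Every $(r,K,\gamma)$-separable distribution can be learned to error $\varepsilon$ by a spectral model using*
$$d\cdot\operatorname{poly}(L/\varepsilon)\cdot(2rK/\gamma)^{O(rK\log(2rK)\log(1/\gamma))}$$
*arithmetic operations.*

**Proof.** Give $W_0$ independent uniform entries $\pm1/(2\sqrt m)$. By the random projection lemma [13], any fixed $w,x$ in the unit ball satisfy
$$\|W_0w\|\le1,\qquad\|W_0x\|\le1,\qquad|4\langle W_0w,W_0x\rangle-\langle w,x\rangle|\le\gamma/2,$$
except with probability $O(e^{-\Omega(\gamma^2m)})$.

Run Algorithm 1 with margin parameter $\gamma/8$, and let $M=32K/\mu^2$ for the corresponding $\mu$. Use $T=\lceil2LM/\varepsilon\rceil$ examples, and output the model held just before a uniformly random round.

For a suitable $m=O(\gamma^{-2}\log(TsL/\varepsilon))$, the displayed inequalities hold for all target vectors and training instances with probability at least $1-\varepsilon/2$. In that event the projected target has margin $\gamma/8$ on the sample, so at most $LM$ rounds contain a mistake. The error equals the expected fraction of such rounds, which is at most $\varepsilon/2+LM/T\le\varepsilon$.

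The cost is $d\cdot\operatorname{poly}(T,L,r,m,p)$. We have $m+1\le(2s/\gamma)^{O(1)}\ln(3L/\varepsilon)$, and $(\ln y)^j\le j!\,y$ for $y\ge1$. Thus $p\le(2s/\gamma)^{O(sD)}L/\varepsilon$, which gives the bound. ∎

On rational inputs the bit complexity is polynomial in this bound and the input precision. Take $m$ to be a square. Symmetric Gaussian elimination then tests $A_l(x_i)\preceq\theta_lI$ and returns a violating direction. The slack in step 2 lets us round that direction to logarithmically many bits per coordinate.

## 3 Comparison with Finite Sub-Concept Models

A *list model* scores an instance, for each label, by the maximum of explicitly listed affine functions, and scores a bag by max-pooling. Its *size* is the total number of functions. This includes MIMLfast with any shared space and any number of sub-concepts. A learner's running time bounds the size of its output.

We write BPQP for randomized quasi-polynomial time with bounded error. All comparisons below are proved rather than measured.

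### 3.1 Settings

By the PCP theorem [15], there is a constant $\eta>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from *far* ones, in which every assignment falsifies at least an $\eta$ fraction of the clauses. Repeating clauses and halving $\eta$, we may assume that there are $n=2^\nu$ clauses. Set
$$k=\nu+2,\quad\Delta=\nu^2+\nu+1,\quad N=k\Delta,\quad B=2^N,\quad\ell=\lceil(2/\eta)\ln(2B^3)\rceil=O(\nu^3).$$

The negative instances will confine every sub-concept to a cone. A satisfying assignment will give one point of the cone that covers all positive bags. For a far formula, each point will cover only an exponentially small fraction of them.

An *occurrence* is a pair $(i,j)$, where $i\in\mathbb F_2^\nu$ names a clause and $j\in\mathbb F_2^2\setminus\{0\}$ names one of its three positions. A vector $w=(\alpha,\beta)$ has a coordinate $\alpha_\tau$ for each word $\tau$ of at most $\ell$ occurrences, and a coordinate $\beta_\tau$ for each word of length exactly $\ell$. The dimension is $d=2^{O(\nu^4)}$. The cone $\mathcal C$ is defined by
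$$
\begin{aligned}
\textstyle\sum_j\alpha_{\tau(i,j)}&\le\alpha_\tau&&\text{for }|\tau|<\ell\text{ and each clause }i,\\
\alpha_{\tau v}+\alpha_{\tau v'}&\le\alpha_\tau&&\text{for }|\tau|<\ell\text{ and occurrences }v,v'\text{ of opposite literals},\\
\pm\beta_\tau&\le\alpha_\tau&&\text{for }|\tau|=\ell .
\end{aligned}\tag{1}
$$
These inequalities force every $\alpha_\tau\ge0$.

A *probe* is a pair $\omega=(\mathbf i,\mathbf b)\in(\mathbb F_2^\nu)^\ell\times(\mathbb F_2^2)^\ell$. It defines the linear functional
$$P_\omega(w)=\sum_{\mathbf j}(-1)^{\mathbf b\cdot\mathbf j}\,\beta_{(i_1,j_1)\cdots(i_\ell,j_\ell)}.$$

**Lemma 3.** *Every $w\in\mathcal C$ satisfies $|P_\omega(w)|\le\alpha_\emptyset$. If the formula is far, then $\mathbb E_\omega P_\omega(w)^2\le\alpha_\emptyset^2/(2B^3)$ for uniform $\omega$.*

**Proof.** The first claim follows from the first and third lines of (1).

Fix $\tau$ with $|\tau|<\ell$, and call an occurrence $v$ heavy if $\alpha_{\tau v}>\alpha_\tau/2$. Opposite literals cannot both be heavy, so some assignment makes every heavy literal true. Hence at least an $\eta$ fraction of the clauses have no heavy occurrence. The sum $\sum_j\alpha_{\tau(i,j)}^2$ is at most $\alpha_\tau^2/2$ for such a clause $i$, and at most $\alpha_\tau^2$ for any clause. Therefore
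$$\frac1n\sum_v\alpha_{\tau v}^2\le(1-\eta/2)\,\alpha_\tau^2 .$$
Orthogonality of characters and induction on the length give
$$\mathbb E_\omega P_\omega(w)^2=n^{-\ell}\sum_{|\tau|=\ell}\beta_\tau^2\le(1-\eta/2)^\ell\alpha_\emptyset^2\le\frac{\alpha_\emptyset^2}{2B^3}.\qquad∎$$

A satisfying assignment will give probes equal to $\pm1$. We need a signed sum of many probes that is never close to zero, and we obtain it from the divisibility argument for Reed–Muller codes [16]. Split the variables $u\in\mathbb F_2^N$ into $k$ blocks of size $\Delta$, and let $G(u)$ be the sum of the $k$ block products.

**Lemma 4.** *If $g:\mathbb F_2^N\to\mathbb F_2$ has degree less than $\Delta$, then*
$$\sum_u(-1)^{G(u)+g(u)}\equiv2^k\pmod{2^{k+1}}.$$

**Proof.** Write $G+g$ as a sum of distinct multilinear monomials. Then $(-1)^{G+g}$ is the product of $1-2\chi(u)$ over these monomials $\chi$. Expand the product and sum over $u$. A set of $j$ monomials contributes $(-2)^j2^y$, where $y\ge(k-j)\Delta$ counts the variables that appear in none of them.

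This contribution is divisible by $2^{k+1}$ if $j>k$. The same holds if $j<k$, because $j+y\ge j+2(k-j)>k$. If $j=k$, it holds unless $y=0$. That requires $k$ monomials of degree $\Delta$, which must be those of $G$. They contribute $(-2)^k$. ∎

**Lemma 5.** *In time $2^{O(\nu^4)}$ one can list a set $\mathcal Z\subset\mathbb Q^d$ and sample a pair $(x_+,x_-)$, called a test, with the following properties. An integer $R=2^{O(\nu^4)}$ bounds $d+1$, $q=|\mathcal Z|$ and the norms of all vectors in this statement.*

*(a) If the formula is satisfiable, there are $w^*$ and $\tilde w$, each with inner product at most $-1$ with every $z\in\mathcal Z$, such that every test satisfies*
$$\max\{\langle w^*,x_+\rangle,\langle w^*,x_-\rangle\}\ge1,\qquad\langle\tilde w,x_+\rangle=\langle w^*,x_-\rangle .$$

*(b) If the formula is far, every affine function $\varphi$ with $\varphi\le0$ on $\mathcal Z$ satisfies*
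$$\Pr\big[\max\{\varphi(x_+),\varphi(x_-)\}>0\big]\le2^{-n}.$$

**Proof.** Let $w^\circ$ have $\alpha_\tau=4^{-|\tau|}$ and $\beta=0$. It satisfies every inequality in (1) with slack at least $4^{-\ell}$. Write each inequality as $\langle w,z\rangle\le0$, scaled so that $\langle w^\circ,z\rangle=-1$. These vectors $z$ form $\mathcal Z$.

To sample a test, choose a map $u\mapsto\omega(u)$ from $\mathbb F_2^N$ to probes whose output bits are independent uniform polynomials of degree at most $\nu$. The probes $\omega(u)$ are uniform and $n$-wise independent, since the dual of the degree-$\nu$ Reed–Muller code has distance $2^{\nu+1}$ [16]. Define $x_\pm$ by
$$\langle w,x_\pm\rangle=\pm\frac{\Xi(w)}n-\alpha_\emptyset,\qquad\Xi(w)=\sum_u(-1)^{G(u)}P_{\omega(u)}(w).$$
Then $\langle w^\circ,x_\pm\rangle=-1$. The size bounds follow from $N,\ell=O(\nu^3)$.

(a) Fix a satisfying assignment and a true position $j^*(i)$ in each clause $i$. Let $\alpha_\tau=1$ if every letter of $\tau$ has the form $(i,j^*(i))$, and $\alpha_\tau=0$ otherwise. Let $\beta_\tau=\alpha_\tau$. This vector $\bar w$ lies in $\mathcal C$, and
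$$P_\omega(\bar w)=(-1)^{\sum_tb_t\cdot j^*(i_t)}.$$
Each bit of $j^*$ is a polynomial of degree at most $\nu$ in $i$. After substituting $\omega(u)$, the exponent has degree at most $\nu+\nu^2<\Delta$. Lemma 4 gives $|\Xi(\bar w)|\ge2^k=4n$.

Take $w^*=\bar w+w^\circ$. It has norm at most $2\sqrt d$ and is at most $-1$ on $\mathcal Z$. Also $\max_\pm\langle w^*,x_\pm\rangle\ge4-2$. Obtain $\tilde w$ from $w^*$ by negating $\beta$.

(b) Since $w^\circ$ takes the value $-1$ on $\mathcal Z$ and on all tests, $\varphi$ agrees there with a linear functional $w$. The condition $\varphi\le0$ on $\mathcal Z$ says that $w\in\mathcal C$.

Call a probe large if $|P_\omega(w)|>\alpha_\emptyset/B$. By Lemma 3, a uniform probe is large with probability at most $1/(2B)$. The probability that $\omega(u)$ is large for at least $n$ values of $u$ is at most $\binom Bn(2B)^{-n}\le2^{-n}$. Otherwise
$$|\Xi(w)|\le(n-1)\alpha_\emptyset+B\cdot\alpha_\emptyset/B=n\alpha_\emptyset,$$
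and so $\varphi(x_\pm)\le0$. ∎

Dividing the instances and the target by $R$ puts them in the unit ball with margin $R^{-2}$. In the reductions below, we stop a learner at its time bound and reject if it has not returned a list model.

### 3.2 Performance Comparison

Consider distributions with exactly one relevant label per bag. Let $\rho$ count the irrelevant labels that score at least as high as the relevant one. The ranking error of [1], with ties counted as errors, is $\sum_{i\le\rho}1/i\le1+\ln L$. By Theorem 2, MIMLspec achieves $\rho=0$ with probability at least $1-\varepsilon$.

**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPQP}$, and fix $r\ge3$ and $\delta\in(0,1)$. No learner that outputs a list model in time $2^{\operatorname{polylog}(dL/\gamma)}$ can guarantee*
$$\Pr[\rho<L^{1-\delta}]\ \ge\ \frac1{r-1}+\delta$$
*on all $(r,1,\gamma)$-separable distributions with one relevant label per bag. The probability is over training and a fresh bag.*

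For a large constant $r$, the ranking error is thus at least $(1-\delta)\ln L$ on nearly all bags.

**Proof.** Let $L_0=q^2n^2$ and $L=L_0^{\lceil2/\delta\rceil}$. An instance consists of $L$ blocks, each in the space of Lemma 5. Draw independently a uniform label $l$, a test, and uniform $z^0,\dots,z^{r-2}\in\mathcal Z^L$. The example is
$$X=\big\{z^0[l\leftarrow x_+],\ z^0[l\leftarrow x_-],\ z^1,\dots,z^{r-2}\big\},\qquad Y=\{l\},$$
where the brackets replace block $l$. If the formula is satisfiable, let each label apply $w^*$ to its own block. After scaling, this target has margin $1/(R^2L)=2^{-O(\nu^4)}$.

Now suppose that the formula is far, and fix any list model of size $Q\le2^{n/2}$. We show that
$$\Pr[\rho<L^{1-\delta}]\le\frac1{r-1}+o(1).\tag{2}$$

Let $H$ consist of $l$ and a uniform set of $L_0-1$ other labels. Given $H$, the label $l$ is uniform in $H$. If $\rho<L^{1-\delta}$, then $l$ scores strictly highest in $H$, except with probability at most $L_0L^{-\delta}=o(1)$. It suffices to bound the probability that $l$ scores strictly highest in $H$.

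Put
$$\Phi(x)=\max_{l'\in H}f_{l'}(x),\qquad\theta=\max_{t\ge1}\Phi(z^t),\qquad\mathcal U=\{x:\Phi(x)>\theta\}.$$
The first label attaining $\theta$ is determined by $H$ and $z^1,\dots,z^{r-2}$, so it equals $l$ with probability $1/L_0$. Otherwise, $l$ can score strictly highest only if one of the instances $z^0[l\leftarrow x_\pm]$ lies in $\mathcal U$. One of the following three events must then occur.

*(i) $z^0\in\mathcal U$.* Then $\Phi(z^0)$ is the strict maximum of $r-1$ exchangeable values. This has probability at most $1/(r-1)$.

*(ii) $z^0\notin\mathcal U$, but $z^0[l\leftarrow z]\in\mathcal U$ for some $z\in\mathcal Z$.* Its probability is at most $q$ times the probability that resampling block $l$ of $z^0$ changes membership in $\mathcal U$.

Condition on $H$, on $z^1,\dots,z^{r-2}$, and on the blocks of $z^0$ outside $H$. Draw two independent candidates for each block in $H$, and select between them by a uniform $\sigma\in\{\pm1\}^H$. Resampling block $l$ has the same law as flipping $\sigma_l$. For fixed candidates, the complement of $\mathcal U$ is an intersection of at most $Q$ halfspaces in $\sigma$.

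Kane's theorem [17] states that flipping a uniform coordinate of a uniform point of $\{\pm1\}^{L_0}$ changes membership in such an intersection with probability $O(\sqrt{\log(2Q)/L_0})$. So (ii) has probability $O(q\sqrt{n/L_0})=o(1)$.

*(iii) $z^0[l\leftarrow z]\notin\mathcal U$ for all $z\in\mathcal Z$, but one of $z^0[l\leftarrow x_\pm]$ lies in $\mathcal U$.* Condition on everything except the test. Each affine piece of $\Phi-\theta$, viewed as a function of block $l$, is nonpositive on $\mathcal Z$. By Lemma 5(b), the probability is at most $Q2^{-n}=o(1)$.

This proves (2). A learner as in the theorem runs in time $2^{\operatorname{poly}(\nu)}$, so its output has size at most $2^{n/2}$ for large $n$. Run it, draw a fresh bag, and accept if $\rho<L^{1-\delta}$. The acceptance probabilities for satisfiable and far formulas differ by at least $\delta-o(1)$. Repetition gives $\mathrm{NP}\subseteq\mathrm{BPQP}$. ∎

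The theorem concerns only the order of the labels, so it is unaffected by the dummy label that MIMLfast uses to cut the ranking.

### 3.3 Efficiency Comparison

For fixed $r,K$ and $\gamma\ge2^{-\sqrt{\log d}}$, Theorem 2 gives polynomial time. Theorem 3 still holds in this range, since zero coordinates can raise the dimension to the required $2^{O(\nu^8)}$.

The randomized exponential time hypothesis (ETH) gives an explicit lower bound, already for the two smallest nontrivial cases.

**Theorem 4.** *Under randomized ETH there is $c_0>0$ such that no learner can output a list model of error $\varepsilon$ on all $(r,K,\gamma)$-separable distributions in time*
$$\operatorname{poly}(d/\varepsilon)\cdot\exp\!\big(2^{c_0\log^{1/4}(1/\gamma)}\big).$$
*This holds with $L=1$, for both $(r,K)=(2,1)$ and $(r,K)=(1,2)$.*

**Proof.** With equal probability, output a uniform singleton from $\mathcal Z$ as a negative bag or a test as a positive bag. For $(r,K)=(1,2)$, keep only $x_+$ and use the target $w^*,\tilde w$. Run the learner with $\gamma=R^{-2}$ and $\varepsilon=1/(20q)$. Accept if its model is nonpositive on all of $\mathcal Z$ and positive on a fresh positive bag.

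Suppose that the formula is satisfiable. A mistake on $\mathcal Z$ costs error $1/(2q)$, so by Markov's inequality the first condition fails with probability at most $1/10$. The second fails with probability at most $2\varepsilon\le1/10$. For a far formula, a model of size $Q$ leads to acceptance with probability at most $Q2^{-n}$.

Both $Q$ and the total time are at most $2^{O(\nu^4)}\exp(n^{O(c_0)})$. The PCP reduction has polynomial size. For small $c_0$, this decides 3-SAT in randomized subexponential time. ∎

### 3.4 Key Instance Detection

An instance returned by MIMLspec triggers its label in every bag that contains it. Whether it is truly positive cannot be determined without a further assumption, since two instances may always occur together [4].

Call $x$ *background* for $l$ if $\max_k\langle w^*_{l,k},x\rangle\le0$. Suppose that every measurable set $V$ of background instances satisfies
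$$\Pr[l\in Y,\ X\cap V\ne\emptyset]\le\Lambda\,\Pr[l\notin Y,\ X\cap V\ne\emptyset].$$

**Corollary 1.** *For the learner of Theorem 2, the probability that $l\in Y$ and the highest-scoring instance for $l$ is background is at most $(1+\Lambda)\varepsilon$.*

**Proof.** Let $V$ be the set of background instances with $f_l(x)>0$. In the stated event, either $l$ is missed, or $l\in Y$ and $X$ meets $V$. Every bag that meets $V$ and has $l\notin Y$ is misclassified. Apply the assumption and average over the learned model. ∎

### 3.5 Sub-Concept Discovery

Any separable sample of $M$ bags can be fitted in polynomial time with at most $M$ sub-concepts per label. For each positive bag, linear programming separates one of its instances from all instances of the negative bags. This memorization is essentially the best an efficient algorithm can do.

**Theorem 5.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPQP}$, and fix $\delta\in(0,1)$. Given $M$ bags of size at most two and a single label, no randomized quasi-polynomial algorithm distinguishes these cases:*

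* *One sub-concept fits the sample with margin $M^{-\delta}$.*
* *Every list model that classifies the sample correctly has size at least $M^{1-\delta}$.*

**Proof.** Take the $q$ singletons from $\mathcal Z$ as negative bags and $M_0=R^{\lceil3/\delta\rceil}$ independent tests as positive bags. A satisfiable formula gives margin $R^{-2}\ge M^{-\delta}$.

Suppose that the formula is far, and put $d'=d+1$. Consider an affine function that is nonpositive on $\mathcal Z$ and positive on one chosen instance from each of $2d'$ tests. Among affine functions that are nonpositive on $\mathcal Z$ and at least one on these instances, take the one whose coefficient vector has least norm. By the optimality conditions and Carathéodory's theorem, it remains the unique minimizer when only some $d'$ of the instance constraints are kept.

Thus a choice of $d'$ tests and signs determines an affine function that is nonpositive on $\mathcal Z$ and covers $d'$ other tests. For each fixed choice, the other tests are independent of this function. By Lemma 5(b), the probability that any such choice exists is at most
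$$(2M_0)^{d'}(M_02^{-n})^{d'}=o(1).$$
Otherwise each piece of a correct model covers fewer than $2d'\le2R$ tests. Its size is then at least $M_0/(2R)\ge M/(4R)\ge M^{1-\delta}$. ∎

## 4 Related Work

Blum and Kalai [3] treated bags of independent instances. For dependent instances, Sabato and Tishby [4] bounded the sample complexity and reduced bag prediction to one-sided agnostic learning. Goel and Klivans [5] gave bag predictors for halfspaces with a margin. The reliable learners of Kanade and Thaler [22] can supply instance classifiers, but use polynomials whose degree is a power of $1/\gamma$.

The closest algorithm is that of Klivans and Servedio [6], which learns an intersection of $s$ halfspaces in time $d(s/\gamma)^{O(s\log s\log(1/\gamma))}$. Applied to a concatenated bag, it predicts the bag's label. We take from it the combination of random projection and rational approximation. Theorem 2 reaches the same bound with a convex instance score. Even for $r=1$, it is to our knowledge the first quasi-polynomial learner for this class whose hypothesis is a convex set.

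Gottlieb et al. [7] output a polytope in time exponential in $1/\gamma^2$, and Patel and Vempala [8] in time $2^{\tilde O(\sqrt d)}$. Alman, Patel and Servedio [25] gave subexponential learners without a margin. The lower bounds of Tiegel [23] indicate that exponential dependence on the number of halfspaces is needed at inverse-polynomial margins.

Hardness of proper learning was shown for two halfspaces by Blum and Rivest [24], and for bags by Diochnos, Sloan and Turán [10]. Khot and Saket [9] ruled out weak learning of two halfspaces by any function of a constant number of halfspaces. Their hypotheses may combine halfspaces more freely than ours, whereas our bounds exceed every quasi-polynomial size and hold with a margin. Gottlieb et al. [7] proved a nearly linear approximation gap from graph coloring, in which the optimal number of halfspaces grows. In Theorem 5 the optimum is one.

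Largest-eigenvalue functions were used for convex regression by O'Reilly and Chandrasekaran [18]. The maps $A^w$ are localizing matrices in the sense of Lasserre [19]. The cone (1) is modeled on the Sherali–Adams hierarchy [20], and using proof systems to bound a quadratic function over a polytope goes back to work such as [21].

## 5 Conclusion

For bags of bounded size and targets with a bounded number of sub-concepts, a max-pooled model can be learned from separable, arbitrarily dependent instances in quasi-polynomial time. Under standard complexity assumptions, this is impossible if the model must list its sub-concepts, even when the target has only one per label.

The results have limits. The matrices in MIMLspec are too large for direct practical use, and the guarantee assumes a fixed threshold rather than a bag-dependent dummy score. The lower bound of Theorem 4 is also smaller than $\exp(\gamma^{-\Omega(1)})$. It remains open whether that stronger bound holds, and whether deep convex piecewise-linear networks can replace the eigenvalue.
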